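\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{kam}{KAM theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rot}{\mathrm{Rot}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\spn}{\operatorname{span}}

\title{Learning Dynamics Beyond Pairwise Interaction:\\ A Product Law for the Number of Coexisting Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many actions can learning keep in use? In almost every game, the number of actions a player uses in a Nash equilibrium is bounded by the \emph{sum} of the opponents' numbers of actions. In almost every polymatrix game, learning that keeps all actions in use obeys the same bound. We show that multi-player interaction replaces the sum by the \emph{product}. Consider continuous-time Follow the Regularized Leader with smooth regularizers of positive definite Hessian, such as the replicator dynamics. If $m_i\le\prod_{j\ne i}m_j$ for all $i$, then an open set of $m_1\times\dots\times m_N$ games has a fully mixed orbit that is stationary or periodic, though possibly unstable. Otherwise, in almost every game, no orbit keeps all probabilities bounded away from zero. For three players, nearly the whole range is also reached from open sets of initial strategies. If $4\le m_1\le m_2\le m_3\le(m_1-2)(m_2-2)+2$, then a positive-measure set of games has an open set of orbits that stay away from the boundary, and almost all of these orbits are recurrent.
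\end{abstract}

\section{Introduction}
In learning in games, each player shifts probability toward the actions that have paid well. A standard model is Follow the Regularized Leader (FTRL), which includes the replicator dynamics and gradient ascent. FTRL preserves volume in the space of cumulative payoffs, so a fully mixed equilibrium is never asymptotically stable~\cite{flokas}. Nevertheless, all actions can stay in use by cycling. This happens in zero-sum polymatrix games with a fully mixed equilibrium~\cite{ps,mpp} and in harmonic games~\cite{legacci}. In both classes, the cycles surround an equilibrium that uses the same actions. For pairwise interactions this is forced: if an orbit stays away from the boundary, its time averages accumulate at fully mixed equilibria. This is the classical exclusion principle~\cite{hs}.

Much less is known when payoffs cannot be split into pairwise interactions. Fujimoto, Ariu, and Abe~\cite{faa} asked how such three-player interaction changes learning. In simulations of their matching game, it changes the number of actions in use: depending on the parameters, the players keep their actions or drop to two. Plank~\cite{plank} had earlier observed that two-player conclusions about the replicator dynamics can fail for more players. Ecology offers a related idea. Oscillations can let more species coexist than equilibrium allows~\cite{am,hw}, because variances and covariances act as extra resources~\cite{levins}. These works leave open what replaces the exclusion principle in games, where no action regulates itself and there are no interior attractors.

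This study finds the replacement. We first determine exactly, for any number of players, the sizes of games in which FTRL can robustly keep every action in use (Thm.~\ref{thm_product}). The condition is that no player has more actions than the opponents have action profiles. Thus, against $k$ opponents with two actions each, a learner can keep $2^k$ actions, whereas an equilibrium of a generic game uses at most $k+1$. The orbits in this theorem may be unstable. We therefore also prove that, for three players, nearly the same range is reached from open sets of initial strategies, in a set of games of positive measure (Thm.~\ref{thm_trap}). To our knowledge, both the threshold and the recurrence beyond the equilibrium bound are new. The second proof starts from a known mechanism for invariant tori in three-dimensional volume-preserving flows~\cite{broer}. We iterate it in every dimension and show that three-player payoffs can supply all of its stages.

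\section{Preliminary}
\subsection{Games}
There are $N\ge2$ players, and player $i$ has $m_i\ge2$ actions. We put $d_i:=m_i-1$ and $n:=\sum_id_i$. Games of a given size form a Euclidean space, to which ``open'' and ``almost every'' refer. A game is \emph{polymatrix} if each payoff is a sum of terms that each involve only one opponent. Such games form a subspace with its own Lebesgue measure.

We omit the probability of the last action and write a mixed strategy as $x_i\in\R^{d_i}$. Let $v_i(x_{-i})\in\R^{d_i}$ be the payoffs of the first $d_i$ actions minus that of the last. A vector field on $\R^n=\R^{d_1}\times\dots\times\R^{d_N}$ is a \emph{game field} if its $i$-th block is independent of the $i$-th block of variables and affine in each other block. The map from a game to $v=(v_1,\dots,v_N)$ is a linear surjection onto the game fields.

\subsection{Learning Algorithm}
Continuous-time FTRL is
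\begin{equation}
\dot x_i^\dagger=v_i(x_{-i}),\qquad x_i=\arg\max_{x}\{x_i^\dagger\cdot x-h_i(x)\}.
\end{equation}
Throughout, each regularizer $h_i$ is fixed, continuous on the simplex, and $C^\infty$ with positive definite Hessian in its interior. The entropic and Euclidean regularizers are examples. In the interior, FTRL reads
\begin{equation}\label{ftrl}
\frac{d}{dt}\nabla h_i(x_i)=v_i(x_{-i}).
\end{equation}
An orbit is \emph{persistent} if it stays in a compact set of fully mixed profiles for all $t\ge0$. It is \emph{recurrent} if it returns arbitrarily close to its initial point at arbitrarily late times.

On small scales, the choice of regularizer hardly matters.

\begin{lemma}[Rescaling]\label{lem_scale}
Fix a fully mixed profile $x^\circ$ and a closed ball in $\R^n$. For small $\lambda>0$, there are coordinates $w$, with $x=x^\circ+\lambda\psi_\lambda(w)$, and a linear bijection $F\mapsto v$ of the game fields, such that FTRL for $v$ is $\dot w=F(\psi_\lambda(w))$ on the ball. This field is divergence-free, and $\psi_\lambda\to\mathrm{id}$ in $C^\infty$ as $\lambda\to0$.
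\end{lemma}
\begin{proof}
Let $h=\sum_ih_i$, and let $H$ be its block-diagonal Hessian at $x^\circ$. Put $w=(\lambda H)^{-1}(\nabla h(x)-\nabla h(x^\circ))$ and $v(x)=\lambda HF((x-x^\circ)/\lambda)$. Eq.~\eqref{ftrl} gives the equation for $w$, and the inverse function theorem gives $\psi_\lambda\to\mathrm{id}$. Since $\psi_\lambda$ acts blockwise, $\dot w_i$ does not depend on $w_i$.
\end{proof}

\section{Nash Equilibrium}
We first recall the benchmark. Both parts of the next statement are standard (see~\cite{mm,hs}).

\begin{proposition}[Sum law]\label{prop_sum}
\textup{(a)} In almost every game, player $i$ uses at most $1+\sum_{j\ne i}d_j$ actions in every Nash equilibrium. \textup{(b)} If $d_i>\sum_{j\ne i}d_j$ for some $i$, almost every polymatrix game has no persistent orbit.
\end{proposition}
\begin{proof}
Indifference among $k$ given actions is a system of $k-1$ equations in $x_{-i}$. If $k-1>\sum_{j\ne i}d_j$, the image of the corresponding map is null. After adding almost any constants to the payoffs of these actions, the system thus has no solution. Fubini's theorem gives (a). On a persistent orbit $\nabla h_i(x_i)$ is bounded, so
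\begin{equation}\label{avg}
\lim_{T\to\infty}\frac1T\int_0^Tv_i(x_{-i}(t))\,dt=0.
\end{equation}
In a polymatrix game $v_i$ is affine, so it vanishes at every limit point of the time averages of $x_{-i}$. The same count gives (b).
\end{proof}

\section{Learning Dynamics}
Sec.~\ref{sec_law} gives the exact condition for persistent orbits to exist robustly. Sec.~\ref{sec_trap} treats open sets of such orbits in three-player games.

\subsection{Full Analysis of the Number of Actions}\label{sec_law}

\begin{theorem}[Product law]\label{thm_product}
Fix $N\ge2$ and $m_1,\dots,m_N\ge2$.
\begin{itemize}
\item[\textup{(a)}] If $m_i>\prod_{j\ne i}m_j$ for some $i$, almost every game has no persistent orbit.
\item[\textup{(b)}] Suppose $m_i\le\prod_{j\ne i}m_j$ for all $i$, and let $W$ be a nonempty open set of fully mixed profiles. Then there is a nonempty open set of games in each of which FTRL has a stationary or periodic orbit in $W$.
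\end{itemize}
\end{theorem}

The full proof is in Appendix~\ref{app_product}.

\medskip\noindent\textsc{Proof Sketch}. Part (a) follows from Eq.~\eqref{avg}. For (b), we start from a nondegenerate periodic orbit of a $2\times2\times4$ game and add one action at a time to the smaller players. With each new action, the largest player receives one new action for each profile of the remaining players. The new variables obey a linear system driven by the old orbit, and we must exclude periodic solutions of its homogeneous part. For suitable payoffs, such a solution would draw a plane curve of zero signed area. Minkowski's inequality for mixed areas shows that this area is negative. A resonant forcing then enriches the orbit enough for the next step. \qed

\paragraph{Correlations act as extra variables:} In equilibrium, the opponents must make a player indifferent with a product distribution, which has $\sum_{j\ne i}d_j$ degrees of freedom. Along an orbit, they need only do so on average. Their time-averaged play is correlated and has $\prod_{j\ne i}m_j-1$ degrees of freedom. Polymatrix payoffs cannot see these correlations. Thm.~\ref{thm_product} shows that, with general payoffs, independent learners can use every one of them.

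\subsection{Recurrence in Three-Player Games}\label{sec_trap}
A periodic orbit in the interior cannot be an attractor, so a random initial strategy might never show its behavior. The next theorem gives behavior that is seen with positive probability.

\begin{theorem}[Open sets of persistent orbits]\label{thm_trap}
Let $N=3$ and $m_1\le m_2\le m_3$. Suppose that either $m_1=m_2=m_3$, or
\begin{equation}\label{range}
m_1\ge4\quad\text{and}\quad m_3-2\le(m_1-2)(m_2-2).
\end{equation}
Let $W$ be a nonempty open set of fully mixed profiles. Then there is a set of games of positive Lebesgue measure, each of which has a nonempty open set of initial strategies whose orbits stay in a compact subset of $W$ for all $t\ge0$. Almost all of these orbits are recurrent.
\end{theorem}

The full proof is in Appendix~\ref{app_trap}.

\medskip\noindent\textsc{Proof Sketch}. We enclose the orbits in an invariant torus of codimension one. Pairwise payoffs generate one fast rotation. Three-player payoffs couple the amplitude of this rotation to one further coordinate, and the pair rotates slowly. The amplitude of the second rotation is coupled to another coordinate, and so on, until there are $n-1$ angles and one amplitude. Step~1 (Lem.~\ref{lem_exist}) shows that games can realize this cascade. Step~2 (Lem.~\ref{lem_normal}) averages out its angles to all orders. Step~3 applies a KAM theorem. \qed

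\begin{corollary}[Learning far from every equilibrium]
Let $m\ge5$, $k=(m-2)^2+2$, and $\delta>0$. In a positive-measure set of $m\times m\times k$ games, there is an open set of persistent orbits with the following property. At all times $t\ge0$, the third player's strategy is at total variation distance at least $1-(2m-1)/k-\delta$ from that player's strategy in every Nash equilibrium.
\end{corollary}
\begin{proof}
Take $W$ within distance $\delta$ of uniform play. By Prop.~\ref{prop_sum}, in almost every game each equilibrium uses at most $2m-1$ of the $k$ actions.
\end{proof}

The bound approaches $1-\delta$ as $m$ grows. It concerns strategies only, and the gains from deviating along these orbits may be small.

\section{Conclusion}
Multi-player interaction changes the exclusion principle of FTRL from a sum to a product. Against two opponents with $m$ actions, equilibrium and pairwise interaction generically allow at most $2m-1$ actions. Learning robustly allows exactly $m^2$. In a positive-measure set of games, $(m-2)^2+2$ actions persist from an open set of initial strategies.

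Several questions remain. We do not know whether Thm.~\ref{thm_trap} holds in the whole range of Thm.~\ref{thm_product}, or for open sets of games throughout the range~\eqref{range}. Our sets of games and initial strategies are small, and we give no estimate of their measure. We also do not treat discrete-time or noisy learning.

\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Proof of Theorem~\ref{thm_product}}\label{app_product}
\subsection{Part (a) and a Reduction of Part (b)}
Suppose a persistent orbit exists. Take a limit point of the time averages of the opponents' joint action distribution. By Eq.~\eqref{avg}, it is a nonzero vector in the kernel of the $d_i\times\prod_{j\ne i}m_j$ matrix of player $i$'s payoff differences. If $d_i\ge\prod_{j\ne i}m_j$, almost every such matrix is injective. This proves (a).

A nonconstant periodic orbit is \emph{nondegenerate} if its Floquet multiplier $1$ is algebraically simple. Such orbits, and zeros with invertible Jacobian, persist under $C^1$-small perturbations. By Lem.~\ref{lem_scale} with $x^\circ\in W$, it suffices to find one game field that has either of them somewhere in $\R^n$.

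Order the players so that $m_1\le\dots\le m_N$, and put $d_-=n-d_N$. If $d_N\le d_-$, number the coordinates block by block modulo $n$ and take $\dot w_a=w_{a+d_N}$. The indices $a$ and $a+d_N$ belong to different players, so this is an invertible linear game field. It remains to treat
\begin{equation}\label{remain}
N\ge3,\qquad d_-+1\le d_N\le\prod_{j<N}m_j-1.
\end{equation}

\subsection{Two Lemmas}
Functions of time in this section are smooth and $2\pi$-periodic unless stated otherwise, and integrals are over a period. A function $f$ is \emph{skew} if $\int\dot f^{\,3}\ne0$. Put $[f,g]=\int(fg-f'g')\,d\theta$. A plane curve $(\nu_1,\nu_2)$ is a \emph{carrier} if it avoids $0$, its argument $\theta$ has $\dot\theta>0$ and increases by $2\pi$ per period, and $\rho=1/|(\nu_1,\nu_2)|$, as a function of $\theta$, satisfies $[\rho,\rho]>0$. Both properties are $C^1$-open, and $(\cos t,\sin t)$ is a carrier.

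\begin{lemma}[No periodic solutions]\label{lem_linear}
Let $\nu=(\nu_0,\dots,\nu_{r-1})$ consist of linearly independent functions with $\nu_0=1$. Suppose that $r=1$, or $r=2$ and $\nu_1$ is skew, or $r\ge3$ and $(\nu_1,\nu_2)$ is a carrier. Then, for a dense set of $B\in\R^{r\times r}$, the system
\begin{equation}\label{linear}
\dot s=\nu^\top B\zeta,\qquad\dot\zeta=s\nu
\end{equation}
has no nonzero $2\pi$-periodic solution.
\end{lemma}
\begin{proof}
The determinant of the monodromy minus the identity is analytic in $B$, so one such $B$ suffices. For $r=1$, take $B=1$.

\emph{Case $r\ge3$.} Let $B$ be the identity plus the antisymmetric matrix with entries $1$ at $(2,1)$ and $-1$ at $(1,2)$. It is invertible. For a periodic solution, put $Z=(\zeta_1,\zeta_2)$. Then
\[
0=\int s\dot s=\int\dot\zeta^\top B\zeta=\int\det(Z,\dot Z),\qquad 0=\int\dot\zeta_0=\int s.
\]
Use $\theta$ as the parameter, and put $u=(\cos\theta,\sin\theta)$ and $g=\det(Z,u)$. Then $Z'=ku$ with $k=s/(\rho\dot\theta)$, and $g+g''=k$. The two identities become $[g,g]=0$ and $[g,\rho]=0$.

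We now use the Fourier proof of Minkowski's inequality. The form $[\cdot,\cdot]$ is positive on constants, has kernel $\spn(\cos\theta,\sin\theta)$, and is negative on all higher harmonics. Since $[\rho,\rho]>0$, it is negative definite on the orthogonal complement of $\rho$, modulo the kernel. Hence $g$ is in the kernel, so $k=0$ and $s=0$. Then $\zeta$ is constant and $\nu^\top B\zeta=0$, which gives $\zeta=0$.

\emph{Case $r=2$.} Write $f=\nu_1$. For $\kappa>0$ and small $\eps$, the equation $\ddot z=(\kappa+\eps f)z+f$ has a unique periodic solution $z_\eps$. Put $I(\eps)=\int f\dot z_\eps$. Since $(\partial_t^2-\kappa)^{-1}$ is symmetric and $f=\ddot z_0-\kappa z_0$,
\[
I'(0)=\int f\,\partial_t(\partial_t^2-\kappa)^{-1}(fz_0)=-\int\dot z_0fz_0=\frac12\int\dot z_0^{\,3}.
\]
As $\kappa\to\infty$, $-\kappa z_0\to f$ in $C^1$. Since $f$ is skew, we can fix $\kappa$ and $\eps$ with $I(\eps)\ne0$.

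Choose $B$ so that $\dot s=(\kappa+\eps f)\zeta_0+\delta f\zeta_1$, and put $\sigma=\delta\zeta_1$. The system becomes $\ddot\zeta_0=(\kappa+\eps f)\zeta_0+f\sigma$ and $\dot\sigma=\delta f\dot\zeta_0$. For $\delta\ne0$, periodicity means that $(\zeta_0,\dot\zeta_0)$ returns to its initial value and $\int f\dot\zeta_0=0$. These three linear conditions on the initial data extend continuously to $\delta=0$, where $I(\eps)\ne0$ makes them nonsingular. They are thus nonsingular for small $\delta\ne0$.
\end{proof}

\begin{lemma}[The $2\times2\times4$ case]\label{lem_base}
For suitable $\phi$ and suitable arbitrarily small $\beta,\delta$, the game field
\begin{gather*}
\dot x=-z_1+\delta z_3y+\beta y(z_1\cos\phi+z_2\sin\phi),\qquad\dot y=z_2-x-z_1,\\
\dot z_1=x,\qquad\dot z_2=y,\qquad\dot z_3=xy-\tfrac14
\end{gather*}
has a nondegenerate periodic orbit on which $x$ and $y$ are skew. Its period is close to $2\pi$, and $(x,y,z_1,z_2)$ is $C^1$-close to
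\begin{equation}\label{ellipse}
\bigl(\cos t,\ \tfrac12(\cos t-\sin t),\ \sin t,\ \tfrac12(\cos t+\sin t)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Put $\sigma=\delta z_3$, so that $\dot\sigma=\delta(xy-\frac14)$. For $\delta\ne0$, an orbit has period $T$ exactly when $(x,y,z_1,z_2)$ returns at time $T$ and $\int_0^T(xy-\frac14)=0$. These five equations are smooth also at $\delta=0$. The unknowns are $T$, $\sigma(0)$, and the initial point on a hyperplane transversal to the curve~\eqref{ellipse}.

At $\beta=\delta=0$, $\sigma$ is constant, and the other four variables obey a linear system with characteristic polynomial $\chi^4-1+\sigma\chi(\chi+1)$. The curve~\eqref{ellipse} solves the five equations with $\sigma=0$ and $T=2\pi$. The root $\mathrm i$ has derivative $(1+\mathrm i)/4$ in $\sigma$. So the linearized return condition, projected to the eigenplane of $\pm\mathrm i$, forces the variations of $\sigma$ and $T$ to vanish. The components along the roots $\pm1$ then vanish too. Only the amplitude can still vary, and the integral equation fixes it. The implicit function theorem gives a periodic orbit for small $(\beta,\delta)$, and it is nondegenerate if $\delta\ne0$.

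Keep $\delta=0$. The $\beta$-term consists of a constant and a second harmonic, and so does the first-order response of the orbit, up to a time shift. Since $z_1$ and $z_2$ are not proportional, the second harmonic of the forcing takes every phase as $\phi$ varies. The second harmonics of the responses of $x$ and $y$ are fixed nonzero complex multiples of it. Also, $\dot x^2$ and $\dot y^2$ have nonzero second harmonics on~\eqref{ellipse}. Hence the $\beta$-derivatives of $\int\dot x^3$ and $\int\dot y^3$ are nonzero for generic $\phi$. Fix a small $\beta\ne0$, and then a smaller $\delta\ne0$.
\end{proof}

\subsection{Adding Actions}
A \emph{monomial} is a product of at most one coordinate of each of the players $1,\dots,N-1$, including the empty product $1$. We call a game field with a nondegenerate orbit of period $2\pi$ \emph{complete} if
\begin{itemize}
\item[(i)] player $N$ has one coordinate $z_\mu$ for each monomial $\mu\ne1$, with $\dot z_\mu=\mu-\text{const}$, and
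\item[(ii)] the monomials are linearly independent as functions along the orbit.
\end{itemize}
Give $x$, $y$, and $(z_1,z_2,z_3)$ of Lem.~\ref{lem_base} to players $1$, $2$, and $N$. After rescaling time and the $z_j$, this field is complete, and a linear image of $(x,y)$ is a carrier.

\paragraph{One step:} Start from a complete field, and let $i<N$. Let $\nu$ consist of $r$ independent linear combinations of monomials that do not involve player $i$, satisfying the hypothesis of Lem.~\ref{lem_linear} along the orbit. Give player $i$ a new coordinate $s$, and player $N$ new coordinates $\zeta\in\R^r$, with
\begin{equation}\label{step}
\dot s=\nu^\top B\zeta+p,\qquad\dot\zeta=s\nu-c.
\end{equation}
Here $c\in\R^r$, and $p$ is a linear combination of the products $\nu_jz_\mu$. The old equations are unchanged. The result is a game field whose linearization is block triangular. If $B$ is as in Lem.~\ref{lem_linear}, then for every $p$ and $c$ the old orbit extends to a nondegenerate periodic orbit.

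\paragraph{Keeping completeness:} Suppose $r$ is maximal, so that $\nu$ spans all monomials without player $i$. Then (i) holds again after a linear change of $\zeta$. Let $\mc M$ be the span of the old monomials along the orbit. Call a function $s$ \emph{good} if $sq\notin\mc M$ for all nonzero $q\in\spn\nu$. This is the nonvanishing of a Gram determinant, and it is equivalent to (ii) for the new field.

We first find $k\ge1$ and $p$ such that $p$ has a nonzero $k$-th harmonic and every nonzero pure $k$-th harmonic is good. There are two cases.
\begin{itemize}
\item Suppose all monomials are trigonometric polynomials. Take $\mu$ of the largest degree, $p=\nu_1z_\mu$, and $k=\deg p$. A $k$-th harmonic times $q\ne0$ has degree at least $k>\deg\mu$, so it is not in $\mc M$.
\item Otherwise some $p=z_\mu$ has infinitely many harmonics, and it suffices that all harmonics of large order are good. If not, there are unit-amplitude harmonics $f_k$ with $k\to\infty$, and $q_k\in\spn\nu$ of unit $L^2$ norm, with $f_kq_k\in\mc M$. These products tend weakly to $0$, while their squared norms tend to $1/2$. This is impossible in the finite-dimensional space $\mc M$.
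\end{itemize}

Put $R_\kappa=\partial_t(\partial_t^2-\kappa)^{-1}$. As $\kappa\to-k^2$, $(\kappa+k^2)R_\kappa p$ tends to a nonzero pure $k$-th harmonic. So the Gram determinant for $R_\kappa p$ is a nonzero meromorphic function of $\kappa$, and $R_\kappa p$ is good for some $\kappa$ arbitrarily close to $1$. The Gram determinant for
\[
s_0=R_\kappa(z_1+\eps p)
\]
is then a polynomial in $\eps$ with nonzero leading coefficient. Thus $s_0$ is good for small $\eps\ne0$. By Eq.~\eqref{ellipse}, it is also $C^1$-close to $\frac12\cos t$ up to sign.

Use the forcing $z_1+\eps p$ in Eq.~\eqref{step}. Let $B_0$ have the entry $\kappa$ at $(0,0)$ and zeros elsewhere. We seek a periodic solution with $c_0=0$ and $\zeta_j(0)=0$ for $j\ge1$, treating $c_1,\dots,c_{r-1}$ as unknowns. At $B=B_0$, this square linear problem has a unique solution, and there $s=s_0$. For $B$ near $B_0$, it has a solution with $s$ $C^1$-close to $s_0$. Choosing such a $B$ from the dense set of Lem.~\ref{lem_linear} gives a complete field.

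\paragraph{Order of the steps:} We add the remaining coordinates of player $2$, then those of player $1$, and then those of players $3,\dots,N-1$. At each step, every $r$ from $1$ to its maximal value is allowed by Lem.~\ref{lem_linear}, for the following reasons.
\begin{itemize}
\item For $r=2$, we use the skew function $y$ if $i=1$, and $x$ otherwise. For player $2$, the maximal value is $r=2$.
\item If player $1$ needs another coordinate, then $d_2\ge d_1\ge2$. The second coordinate of player $2$ is close to $\pm\frac12\cos t$, so together with $y$ it yields a carrier after a linear change.
\item For players $3,\dots,N-1$, we use the carrier obtained from $(x,y)$.
\end{itemize}
A step with $r=1$ and $p=c=0$ does not require completeness. So we may use the maximal $r$ in an initial run of steps, any $r$ in the next step, and $r=1$ afterwards. The final number of coordinates of player $N$ then takes every value in the range~\eqref{remain}. This proves (b). \qed

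\section{Proof of Theorem~\ref{thm_trap}}\label{app_trap}
\subsection{Cascades}
Let $Q$ be a homogeneous quadratic vector field on a space $U$ of dimension $L$, let $Q'(w)$ be its Jacobian, and let $b\in U$. Given a basis $g_1,\dots,g_L$ with dual basis $g_k^*$, define for linear maps $K$ of $U$
\[
D_0(K)=-\operatorname{tr}K,\qquad D_k(K)=g_k^*(Kg_k)\quad(k\ge1).
\]
Put $b_0=b$ and $b_k=Q(g_k)$ for $k\ge1$. For $0\le k<j\le L$, put $b_{kj}=g_j^*(b_k)$ and $\ell_{kj}=D_k(Q'(g_j))$. We call $(Q,b)$ a \emph{cascade} if some basis satisfies
\begin{equation}\label{cascade}
b_{kj}=\ell_{kj}=0\quad(j\ge k+2),\qquad b_{k,k+1}\,\ell_{k,k+1}<0\quad(0\le k<L).
\end{equation}
For $L=0$ there is no condition. We need two observations.

First, $\sum_{k=0}^LD_k=0$. Under the vanishing conditions, this gives $\ell_{L-1,L}=-2g_L^*(b_L)$. So the last sign condition is equivalent to
\begin{equation}\label{lastsign}
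g_L^*(b_{L-1})\,g_L^*(b_L)>0.
\end{equation}

Second, Eq.~\eqref{cascade} is unaffected by rescaling the $g_k$. Up to such rescaling, the basis is determined by a recursion like that of Lanczos. With $\Pi_k=I-\sum_{1\le j\le k}g_jg_j^*$, it reads
\begin{equation}\label{rec}
g_{k+1}=\Pi_kb_k,\qquad\sigma_k=D_k(Q'(g_{k+1})),\qquad g_{k+1}^*=\sigma_k^{-1}D_k(Q'(\Pi_k\,\cdot\,)).
\end{equation}
As long as $\sigma_k\ne0$, the recursion enforces duality and the vanishing conditions, and $b_{k,k+1}\ell_{k,k+1}=\sigma_k$. So cascades form an open set, on which the basis is a rational function of $(Q,b)$.

On $\R^2\times U$, put $\Rot(a_1,a_2,w)=(-a_2,a_1,0)$, and let $e_1,e_2$ be the basis of $\R^2$. The \emph{reduced pair} of a homogeneous quadratic field $P$ on $\R^2\times U$ is $(Q,b)$, where $Q(w)$ and $b$ are the $U$-components of $P(0,w)$ and $P(e_1)+P(e_2)$.

\subsection{Step 1: Cascades in Three-Player Games}

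\begin{lemma}[Existence of cascades]\label{lem_exist}
For the sizes in Thm.~\ref{thm_trap}, there is a splitting $\R^n=\R^2\times U$ for which $\Rot$ is a game field, and a homogeneous quadratic game field $P$ whose reduced pair is a cascade.
\end{lemma}
\begin{proof}
Call the players X, Y, Z, and put $(p_X,p_Y,p_Z)=(m_1-2,m_2-2,m_3-2)$. The coordinates of X are $x_0,\dots,x_{p_X}$, and similarly for Y and Z.

\paragraph{The splitting:} Let $U=\{x_0=y_0=z_0\}$. In this proof, $t$ denotes the common value, so $U$ has the coordinates $t$ and $x_a,y_a,z_a$ $(a\ge1)$. In the $(x_0,y_0,z_0)$-space, put
\[
e_1=\frac{(2,3,3)}{\sqrt6},\qquad e_2=\frac{(0,-1,1)}{\sqrt2}.
\]
The game field $\sqrt3\,\bigl(\frac13(y_0-z_0),\,x_0-z_0,\,y_0-x_0\bigr)$ vanishes on $U$ and maps $e_1\mapsto e_2\mapsto-e_1$. So it is $\Rot$. For each of $x_0y_0$, $y_0z_0$, and $z_0x_0$, the values at $e_1$ and $e_2$ sum to $1$. Hence every homogeneous quadratic game field has $b=Q(g_0)$, where $g_0:=\partial_t\in U$.

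Call linear combinations of $t,x_1,\dots,x_{p_X}$ \emph{X-forms}, and those of $\partial_t,\partial_{x_1},\dots,\partial_{x_{p_X}}$ \emph{X-vectors}. Let $\mc B_Z$ be spanned by the products of an X-form and a Y-form. Let $\mc K_Z$ be spanned by the linear maps of the types (Y-form)(X-vector) and (X-form)(Y-vector). We use the same notation with the players permuted.

The projection to $U$ has $t$-component $3x_0-y_0-z_0$. So $Q$ comes from a game field exactly when its $x_a$-, $y_a$-, and $z_a$-components lie in $\mc B_X$, $\mc B_Y$, and $\mc B_Z$, respectively, and its $t$-component lies in their sum. We call such $Q$ \emph{admissible}. This notion is symmetric in the players. We seek an admissible $Q$ for which $(Q,Q(g_0))$ is a cascade, and we track two open conditions on its basis:
\begin{itemize}
\item[$(E_i)$] the evaluations at $g_0,\dots,g_L$ are linearly independent on $\mc B_i$;
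\item[$(F_i)$] $D_1,\dots,D_L$ are linearly independent on $\mc K_i$.
\end{itemize}

\paragraph{Adding a coordinate:} We describe how to give Z a new coordinate $s$; the other players are treated alike. Start from an admissible cascade with $(F_Z)$. Given $f\in U$, choose $K\in\mc K_Z$ with
\begin{equation}\label{chooseK}
D_k(K+Q'(f))=0
\end{equation}
for $1\le k\le L$, and hence also for $k=0$. For $q\in\mc B_Z$, the field
\[
Q_q(w,s)=(Q(w)+sKw,\ q(w))
\]
is admissible. The \emph{extended basis} is $g_1,\dots,g_L,g_{L+1}=(f,1)$, with duals $g_k^*-g_k^*(f)s$ and $s$.

If $t(f)\ne0$, the extended basis inherits $(E_i)$ and $(F_i)$ for $i\ne Z$. Indeed, $ts\in\mc B_i$ vanishes at $g_0,\dots,g_L$ and not at $g_{L+1}$. Likewise, $D_{L+1}$ vanishes on the old $\mc K_i$ and not at $t\partial_s\in\mc K_i$. We choose $f$ and $q$ in one of two ways.

\emph{Extension I.} Suppose some $q\in\mc B_Z$ vanishes at $g_0,\dots,g_{L-1}$ but not at $g_L$. This holds under $(E_Z)$. Take $f=g_L$. Then $g_1^*,\dots,g_{L-1}^*$ are unchanged, and so are all $b_{kj}$ and $\ell_{kj}$ with $j\le L$. For $k<L$, we have $b_{k,L+1}=q(g_k)=0$, and $\ell_{k,L+1}=0$ by Eq.~\eqref{chooseK}. Condition~\eqref{lastsign} reads $q(g_L)^2>0$. So $Q_q$ is a cascade in the extended basis.

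\emph{Extension II.} Suppose $(E_Z)$ holds and $p_Z+2\le p_Xp_Y$. We construct an extension that also keeps $(E_Z)$ and $(F_Z)$. Since $L=1+p_X+p_Y+p_Z$,
\[
\dim\mc B_Z=(p_X+1)(p_Y+1)\ge L+2,\qquad\dim\mc K_Z=2\dim\mc B_Z-1>L.
\]
Evaluations span the dual of $\mc B_Z$, and the functionals $K'\mapsto\varphi(K'f)$ span the dual of $\mc K_Z$. So generic $f\in U$ and $\varphi\in U^*$ have three properties: $t(f)\ne0$; evaluation at $f$ is independent of those at $g_0,\dots,g_L$ on $\mc B_Z$; and $K'\mapsto\varphi(K'f)$ is independent of $D_1,\dots,D_L$ on $\mc K_Z$. With the basis normalized as in Eq.~\eqref{rec}, choose $q\in\mc B_Z$ with
\[
q(g_k)=\varphi(b_k)\ \ (0\le k<L),\qquad q(g_L)=\varphi(b_L)+1,\qquad q(f)=\varphi(Q(f)+Kf)+1.
\]

Consider $Q_{\delta q}$. At $\delta=0$, the extended basis satisfies Eq.~\eqref{cascade} for all $k<L$. So the first $L$ steps of Eq.~\eqref{rec} are defined and analytic for small $\delta$. Let $g_{L+1}(\delta)$ be the vector with $s=1$ in the common kernel of the resulting covectors. We obtain a basis $g_k(\delta)$, close to the extended one, that satisfies Eq.~\eqref{cascade} for all $k<L$.

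Write $g_{L+1}^*(\delta)=(1+O(\delta))s-\delta\tilde\varphi+O(\delta^2)$ with $\tilde\varphi\in U^*$. Then
\[
g_{L+1}^*(\delta)\bigl(Q_{\delta q}(w,s)\bigr)=\delta\{q(w)-\tilde\varphi(Q(w)+sKw)\}+O(\delta^2).
\]
This vanishes at $g_k(\delta)$ for $0\le k<L$. Since $b_0,\dots,b_{L-1}$ is a basis of $U$, we get $\tilde\varphi=\varphi$. The values at $g_L(\delta)$ and $g_{L+1}(\delta)$ are therefore both $\delta+O(\delta^2)$. By Eq.~\eqref{lastsign}, $Q_{\delta q}$ is a cascade for small $\delta\ne0$.

Condition $(E_Z)$ holds by the choice of $f$. Condition $(F_Z)$ holds because $\delta^{-1}D_{L+1}(K')\to-\varphi(K'f)$ on $\mc K_Z$. The conditions for $i\ne Z$ are inherited by openness.

\paragraph{Small sizes:} For $p=(0,0,0)$, take $Q=t^2\partial_t$ and $g_1=\partial_t$. For $p=(1,1,0)$, in the coordinates $(t,x,y)$, take
\[
Q=(t^2-tx+ty+xy,\ \ t^2+4ty,\ \ tx),\qquad g_1=(1,1,0),\ \ g_2=(0,1,1),\ \ g_3=(1,1,-1).
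\]
The dual coordinates are $w_1=2t-x+y$, $w_2=x-t$, and $w_3=x-t-y$. We have $Q(g_0)=g_1$ and $\dv Q=w_1$. In these coordinates, the components of $Q$ are
\begin{gather*}
Q_1=-w_2(w_1-2w_2+3w_3),\qquad Q_3=(w_2-w_3)(2w_1-w_2+2w_3),\\
Q_2=Q_3+(w_1+w_3)(w_1+w_2+w_3).
\end{gather*}
The vanishing conditions hold, and the pairs $(b_{k,k+1},\ell_{k,k+1})$ are $(1,-1)$, $(1,-1)$, and $(-1,4)$. So this is a cascade.

The forms $t^2,tx,xy,ty$ give a nonsingular triangular matrix on $g_0,\dots,g_3$, so $(E_Z)$ holds. The values of $(D_1,D_2,D_3)$ are
\[
\begin{array}{ccccc}
t\partial_t&t\partial_y&y\partial_t&t\partial_x&x\partial_t\\\hline
(2,0,-1)&(1,0,-1)&(0,-1,1)&(-1,0,1)&(2,-1,-1).
\end{array}
\]
The first three give $(F_X)$ and $(F_Z)$. The first and the last two give $(F_Y)$.

The form $ty\in\mc B_X\cap\mc B_Z$ vanishes at $g_0,g_1,g_2$ but not at $g_3$. Extension I for Z gives $p=(1,1,1)$. Alternatively, apply Extension I for X with $q=ty$, and then for Y with $q=tx_2$. In both steps $t(f)=1$, so we reach $p=(2,2,0)$ with $(E_Z)$ and $(F_Z)$. Two uses of Extension II give $p=(2,2,2)$ with $(E_Z)$ and $(F_Z)$.

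By symmetry, each of the six conditions holds for some admissible cascade of this size. Each is the nonvanishing of some minor that is rational in $Q$. Since cascades form an open set, one cascade satisfies all six.

\paragraph{All sizes:} The sizes $m_1=m_2=m_3\le3$ are done, and larger equal sizes satisfy Eq.~\eqref{range}. Starting from $p=(2,2,2)$, always increase a smallest entry that has not reached its target. If this entry $p_i$ is at most another entry $p_j$, then $p_i+2\le2p_j\le p_jp_l$, where $l$ is the third player. So Extension II applies and keeps all six conditions. Otherwise the other two entries have reached their targets, and Eq.~\eqref{range} gives $p_i+1\le p_jp_l$. Then either Extension II applies, or this is the last step and Extension I applies.
\end{proof}

\subsection{Step 2: Normal Form of a Cascade}
Below, $\T=\R/2\pi\mathbb Z$. All objects are smooth in the parameters $\omega\in[1,2]^{n-1}$ and $\eps\in[0,\eps_0]$, including $\eps=0$, for some $\eps_0>0$. \emph{Flat} means vanishing to infinite order at $\eps=0$.

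We use the standard volume-preserving form of averaging. Let $\omega_1\partial_\theta+\eta Y$ be a smooth family of divergence-free fields on $\T\times O$, with $O$ open in a Euclidean space. After shrinking $O$, a volume-preserving change of variables $\mathrm{id}+O(\eta)$ turns it into $\omega_1\partial_\theta+\eta\bar Y$, up to a term flat in $\eta$. Here $\bar Y$ is divergence-free and independent of $\theta$, and at $\eta=0$ it is the $\theta$-average of $Y$.

To see this, take the time-one map of $\sum_{k\ge1}\eta^kG_k$. The term $G_k$ changes the order-$k$ coefficient by $-\omega_1\partial_\theta G_k$. The choice of $G_k$ with zero mean that removes the oscillating part is divergence-free. Borel summation by cutoffs in $\eta$ preserves this property. Finally, define $\bar Y$ by averaging the transformed field.

\begin{lemma}[Normal form]\label{lem_normal}
Let $P$ be a divergence-free homogeneous quadratic field on $\R^n=\R^2\times U$ whose reduced pair is a cascade. There are integers $M\ge1$ and $0=r_1<\dots<r_{n-1}$, and a vector $\mu(\omega,\eps)\in U$, with the following property. For every smooth family $R$ of divergence-free fields near $0$, the field
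\[
\omega_1\Rot+P+\mu+\eps^MR
\]
is transformed by a map $\Psi:\T^{n-1}\times[-1,1]\to\R^n$ into
\begin{equation}\label{normal}
\dot\theta_k=\eps^{r_k}\{\omega_k+\eps\gamma_k(\theta_{k+1},\dots,\theta_{n-1},I,\omega,\eps)\},\qquad\dot I=0,
\end{equation}
up to flat terms. The map $\Psi$ vanishes at $\eps=0$. For $\eps>0$ it is an embedding, and its Jacobian determinant is a power of $\eps$ times a nonvanishing function of $\omega$. If $R$ depends smoothly on further parameters in a compact box, so do $\Psi$ and the $\gamma_k$.
\end{lemma}
\begin{proof}
On $\R^2$ we use the polar angle $\theta_1$ and $J=(a_1^2+a_2^2)/2$, which are area-preserving coordinates.

For $n=2$, take $M=2$ and $\mu=0$. Scaling the variables by $\eps$ gives $\omega_1\Rot+\eps(P+R(\eps\,\cdot))$. Average near the annulus $1\le J\le3$. The averaged $J$-component is proportional to the flux through a closed curve, which is zero. Take $I=J-2$.

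Let $n\ge3$, and use the coordinates $w_k=g_k^*(w)$. By Eq.~\eqref{cascade}, $b=cg_1$ and $-\dv Q=\ell w_1$ with $c\ell<0$. Define
\[
\hat P(\zeta,w)=(\ell\zeta w_1,\ Q(w))
\]
on $\R^{n-1}=\R^2\times\hat U$, where $\R^2$ has the coordinates $(\zeta,w_1)$ and $\hat U=\spn(g_2,\dots,g_L)$. This field is divergence-free. In its reduced pair $(\hat Q,\hat b)$, the vector $\hat b$ is the $\hat U$-component of $Q(g_1)$, and $-\dv\hat Q=\partial Q_1/\partial w_1$ on $\hat U$. So the cascade conditions for $\hat P$ are those for $P$ with $k\ge1$. Induction gives $\hat M$, $\hat\mu$, and exponents $\hat r_k$, for the parameters $(\omega_2,\dots,\omega_{n-1})$. Put
\[
\eta=\eps^{\hat M},\qquad M=3\hat M,\qquad J_*=\omega_2^2/|c\ell|,\qquad\mu=\eta^2(\hat\mu-J_*b).
\]

Scaling the variables by $\eta$ gives $\omega_1\Rot+\eta(P+\hat\mu-J_*b)+\eta^2R(\eta\,\cdot)$. We average over $\theta_1$ near $(J,w)=(J_*,0)$, treating $\eta$ as a separate parameter. Since $\dv P=0$, the average of the order-$\eta$ term is
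\[
\dot J=\ell Jw_1,\qquad\dot w=Q(w)+\hat\mu+(J-J_*)b.
\]
With $\zeta=c(J-J_*)/\omega_2$, this is exactly $\omega_2\Rot+\hat P+\hat\mu$. Hence, up to flat terms, $\dot\theta_1=\omega_1+\eta\,\gamma(\zeta,w,\omega,\eps)$ for a smooth $\gamma$, and $(\zeta,w)$ follows
\[
\eta\,(\omega_2\Rot+\hat P+\hat\mu+\eps^{\hat M}\hat R),
\]
where $\hat R$ is smooth and divergence-free near $0$.

Apply the induction hypothesis to the bracket, and compose the changes of variables. The inverse of each Jacobian matrix is a smooth matrix times a power of $\eps$, so flat terms stay flat. This gives Eq.~\eqref{normal} with $r_{k+1}=\hat M+\hat r_k$.
\end{proof}

\subsection{Step 3: Invariant Tori}
We use the parametrized KAM theorem for volume-preserving flows and tori of codimension one~\cite{bht,bhs}. For smooth rather than analytic families, see the appendix of~\cite{bht} and~\cite{wagener}.

\begin{kam}
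Let $A\subset\R^n$ be a closed box and $\Omega:A\to\R^n$ a smooth embedding. The family of fields $\dot\phi=\Omega(\alpha)$, $\dot\rho=0$ on $\T^n\times[-1,1]$ has a neighborhood, in the $C^\infty$ topology in $(\phi,\rho,\alpha)$, with the following property. Let a family in this neighborhood consist of divergence-free fields with zero flux through $\{\rho=0\}$. Then, for a positive-measure set of $\alpha$, the field has an invariant torus that is the graph of a smooth function $\T^n\to(-1,1)$.
\end{kam}

Take $P$ from Lem.~\ref{lem_exist}, and apply Lem.~\ref{lem_normal} with $R=0$. The fields $X=\omega_1\Rot+P+\mu$ are game fields. Their frequencies have very different sizes, so two more changes of variables are needed. We call a term \emph{negligible} if all its derivatives, in the variables other than $\eps$, are $O(\eps^j)$ for every $j$.

\paragraph{Straightening the angles:} Let $X_0$ be the field~\eqref{normal}. Let $\mc C_j$ be the smooth functions that are independent of $\theta_1,\dots,\theta_{j-1}$ and have zero mean in $\theta_j$. The operator $\eps^{-r_j}X_0$ preserves $\mc C_j$ and acts on it as $\omega_j\partial_{\theta_j}+O(\eps)$. Its leading term is invertible on $\mc C_j$. Solving order by order and using Borel's lemma, every element of $\mc C_j$ equals $X_0\chi$ up to a flat term, for some $\chi\in\eps^{-r_j}\mc C_j$.

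Let $\bar\gamma_k$ be the average of $\gamma_k$ over all angles. Then $\gamma_k-\bar\gamma_k\in\sum_{j>k}\mc C_j$. So there are new angles $\vartheta_k=\theta_k-\chi_k(\theta_{k+1},\dots,\theta_{n-1},I,\omega,\eps)$ with
\[
\dot\vartheta_k=\nu_k(I,\omega):=\eps^{r_k}\{\omega_k+\eps\bar\gamma_k(I,\omega,\eps)\},\qquad\dot I=0,
\]
up to negligible terms. Here we used that the change is triangular. It therefore preserves volume, and each derivative of it and of its inverse is bounded by a power of $1/\eps$.

\paragraph{A rotating frame:} Put $T=\eps^{-r_{n-1}-1}$. For small $\eps$, the map $\omega\mapsto T\nu(0,\omega)$ is a near-identity map followed by a dilation of each coordinate by at least $1/\eps$. Its image thus contains $\mathbf k+[0,1]^{n-1}$ for some integer vector $\mathbf k=O(T)$. Define $\omega(\alpha)$ by $T\nu(0,\omega)=\mathbf k+\alpha$, and write $X_\alpha$ for the corresponding game field.

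Use the time $\tau=t/T$, adjoin $\tau\in\T$ as a further angle, and put $\phi=\vartheta-\mathbf k\tau$ and $\rho=TI$. On $\T^n\times[-1,1]$, we get
\[
\frac{d\phi}{d\tau}=\alpha+O(\eps),\qquad\frac{d\tau}{d\tau}=1,\qquad\frac{d\rho}{d\tau}=O(\eps),
\]
where the bounds hold with all derivatives in $(\phi,\tau,\rho,\alpha)$. Multiply this field by a further parameter $\alpha_0\in[1,2]$, which does not change its invariant sets. The limiting frequency map $(\alpha,\alpha_0)\mapsto(\alpha_0\alpha,\alpha_0)$ is an embedding. Fix $\eps$ so small that the family lies in the interior of the neighborhood in the KAM theorem and that the image of $\Psi$ lies in the open unit ball.

\paragraph{Perturbing the game:} Replace $X_\alpha$ by $(X_\alpha+E)\circ\psi_\lambda$, keeping the same changes of variables. Here $E$ is an arbitrary game field and $\psi_\lambda$ comes from Lem.~\ref{lem_scale} with $x^\circ\in W$. For a fixed small $\lambda$ and all small $E$, the family is still in the neighborhood, and the closed unit ball corresponds to a compact subset of $W$.

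These fields are divergence-free on the ball. For fixed $\tau$, the set $\{\rho=0\}$ is a closed embedded hypersurface in the ball. It bounds a region, so the flux through it is zero. Our changes of variables have constant Jacobian determinant, so both properties carry over, and the KAM theorem applies.

Hence, for each small $E$ and a positive-measure set of $\alpha$, there is an invariant graph. Its slices at fixed $\tau$ form a continuous family of closed hypersurfaces $\Sigma_\tau$ in the ball, and the flow for time $T\tau$ carries $\Sigma_0$ onto $\Sigma_\tau$. An orbit that starts inside $\Sigma_0$ is never on $\Sigma_\tau$ at time $T\tau$. It therefore stays inside $\Sigma_\tau$, and so in the ball, forever.

\paragraph{Measure and recurrence:} Let $\mc S$ be the set of game fields $F$ for which $F\circ\psi_\lambda$ keeps a nonempty open set in the closed unit ball for all $t\ge0$. It is a countable union of closed sets, one for each rational ball of initial points, so it is measurable. For each small $E$, the set $\{\alpha:X_\alpha+E\in\mc S\}$ has positive measure. By Fubini's theorem, $\{E:X_\alpha+E\in\mc S\}$ has positive measure for some $\alpha$. So $\mc S$ has positive measure, and by Lem.~\ref{lem_scale} so does the corresponding set of games.

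Finally, for $F\in\mc S$, the points whose forward orbits stay in the closed unit ball form a compact, forward-invariant set. The flow preserves volume, so almost every point of this set is recurrent by Poincar\'e's theorem. This proves Thm.~\ref{thm_trap}. \qed

\end{document}
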